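# Sharp Regret for Quantile-Optimal Policy Learning with a Non-Monotone Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the regret bounds of Chen, Chen, Qi, Chen and Yang (2025) for confounded quantile and spectral-risk policy learning can be improved. Their algorithms use the instrumental variable equation one quantile level at a time. Their main bound is $\tilde O(B/\sqrt n)$, where $B$ is the norm of a change-of-measure function. We show that this is sharp if the equation holds only at the target level. If it holds at every level, as in the standard instrumental quantile model, the bound can be polynomially loose. The gain comes from the ranks at which the effect of the instrument changes sign. For two actions and a binary instrument, we give an explicit instance-wise regret formula, an algorithm that attains it, and a matching lower bound. For instruments of strength $1/B$, the regret can fall from $B/\sqrt n$ to its square, and no further. At a simple sign change, the minimax regret is $n^{-1/3}$ up to logarithms, while level-by-level pessimism incurs at least $n^{-1/4}$. Finally, we construct designs in which one binary instrument gives $\tilde O(n^{-1/2})$ regret for any fixed number of actions.

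## 1 Introduction

An offline learner must choose an action using data collected by someone else. If the logged actions depend on an unmeasured confounder, an instrumental variable (IV) can restore identification. Chen et al. (2025) develop this approach for a quantile of the reward. They collect the approximate solutions of the IV equation at the target level and optimize against the worst of them. Their regret bound is $\tilde O(c_0\|b\|_2/\sqrt n)$, where $c_0$ measures curvature and $b$ is a change-of-measure function. For a spectral risk measure, which is a weighted average of quantiles, they take the Cartesian product of one solution set per level.

It is natural to expect that the product loses nothing. With two actions and a binary instrument, each additional level brings two equations and two unknowns, so it seems to say nothing about the other levels.

This count fails when the instrument encourages an action at some reward ranks and discourages it at others. Let $\delta(u)$ be the effect of the instrument on the probability of action 1 at rank $u$. The two observable curves
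$$y\mapsto \mathbb P(Y\le y,A=a\mid Z=1)-\mathbb P(Y\le y,A=a\mid Z=0),\qquad a=0,1,$$
are, up to sign, reparametrizations of $u\mapsto\int_0^u\delta$. The equation at one level matches their heights, which are known to accuracy $n^{-1/2}$. But their turning points must also correspond. Heights can therefore be measured from the nearest turning point, and at distance $d$ from it the noise is only $\sqrt{d/n}$. When $\delta$ is continuous, these informative levels are ones at which the change-of-measure assumption fails.

**Our contributions.** First, we give an algorithm that couples the levels and bound its regret by an explicit functional of $\delta$ (Theorem 4.3). Second, we prove that the same functional is a lower bound, for every quantile and every spectral objective (Theorem 4.4). Third, we lower bound the regret of the product construction (Theorem 4.6) and obtain the following separations. Logarithms are omitted, and the rates of Algorithm 1 in the first three rows are optimal.

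| Design | Level by level | Algorithm 1 |
|---|---|---|
| Strength $1/B$, sign change at distance of order $\ell$ from the median | $\gtrsim B/\sqrt n$ | $B\sqrt{\ell/n}$, down to $B^2/n$ |
| Zero of $\delta$ of odd order $k$, median | $\gtrsim n^{-1/(2k+2)}$ | $n^{-1/(2k+1)}$ |
| Zero of odd order $k\ge3$, spectral objective | $\gtrsim n^{-1/(k+1)}$ | $n^{-2/(2k+1)}$ |
| Three or more actions, order $\sqrt n$ sign changes | not identified | $n^{-1/2}$ |

We work with a single context, which already exhibits all of these gaps.

### 1.1 Related Literature

**Offline decision making.** Pessimism under partial coverage was analyzed by Jin et al. (2021) and Rashidinejad et al. (2021). Chen et al. (2023) treat confounded mean rewards, and Chen et al. (2025) treat confounded quantiles without giving a lower bound. Minimax results for risk-sensitive objectives are available without confounding (Wan et al., 2026) and under threshold-crossing selection (Burgh and Melo, 2026).

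**Instrumental quantile models.** Our model is that of Chernozhukov and Hansen (2005). The closest earlier idea is due to Vuong and Xu (2017). They obtain identification for two actions without monotone selection by matching the monotone pieces of the two curves above. We determine what this matching is worth in finite samples. Feng et al. (2020) give a root-$n$ estimator under monotone selection with $\delta$ bounded away from zero. Its standard error has order $\sqrt{u(1-u)/n}/|\delta(u)|$, which agrees with our formula in that case.

Feng (2020) uses monotonicity across levels for global identification under a full-rank Jacobian, and uses covariates to compensate for a binary instrument. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify the effects of continuous treatments from a binary instrument when the treatment is strictly monotone in a scalar error. Our example with many actions uses neither device.

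**Techniques.** Multiscale constraints go back to Davies and Kovac (2001) and Dümbgen and Spokoiny (2001). The two-point benchmark at a given instance follows Donoho and Liu (1991) and Cai and Low (2015). The exponent $1/4$ is familiar from moment equations with a singular Jacobian (Sargan, 1983), and $1/3$ from mode estimation (Chernoff, 1964).

### 1.2 Notation

We write $|J|$ for the length of $J\subset[0,1]$ and set $\tau=n^{-1/2}\log n$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the parameters $K,\kappa,C_0$ introduced below, and $n$ is large in terms of these parameters.

### 1.3 Roadmap

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the general bounds, Section 5 works out three examples, and Section 6 discusses limitations. The proofs are in §A and §B.

## 2 Offline Decision Making across Quantile Levels

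**The data.** The actions are $0,\dots,K$. An *instance* consists of continuous, strictly increasing functions $h_a:[0,1]\to\mathbb R$ and a *first stage* $p$. The confounder $U\sim\mathrm{Unif}[0,1]$ and the instrument $Z\sim\mathrm{Bernoulli}(1/2)$ are independent, and
$$\mathbb P(A=a\mid U=u,Z=z)=p_a(u,z),\qquad Y=h_A(U).$$
The learner sees $n$ independent copies of $(Y,A,Z)$. The structural $u$-quantile of action $a$ is $h_a(u)$, and
$$\mathbb P(Y\le h_A(u)\mid Z)=u.\tag{2.1}$$
Conversely, if such functions $h_a$ satisfy (2.1) for all $u$, then $U=h_A^{-1}(Y)$ is uniform and independent of $Z$. So this model imposes the equation of Chen et al. (2025) at every level, as their spectral-risk extension does when its grid is refined.

**Assumption 2.1 (Overlap and regularity).** Each $p_a$ is at least $\kappa>0$, and each $h_a$ is $L$-Lipschitz.

The *instrument effect* is $\delta_a(u)=p_a(u,1)-p_a(u,0)$. For $K=1$ we write $\delta=\delta_1=-\delta_0$ and $\Lambda(J)=\int_J|\delta|$.

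**Objective and regret.** Fix a probability measure $w$ on $(0,1)$. A randomized policy $\pi$ has
$$v(\pi)=\sum_a\pi(a)\int h_a\,dw,\qquad \mathrm{Regret}(\pi)=\max_{\pi'}v(\pi')-v(\pi).$$
A point mass $w$ gives a quantile objective, and a general $w$ gives a spectral one. Two models *force regret* $x$ if every algorithm, under at least one of them, has regret at least $x$ with probability at least $3/8$.

**Levelwise pessimism.** We recall the method of Chen et al. (2025) in this setting. Let $\mathcal H=\prod_ah_a([0,1])$, and take as test functions all functions of $z$ bounded by one. Their loss and solution set at level $u$ are
$$\mathcal L_{n,u}(y)=\tfrac12\sum_z\hat{\mathbb P}(Z=z)\big(\hat{\mathbb P}(Y\le y_A\mid Z=z)-u\big)^2,$$
$$\mathcal S_u=\{y\in\mathcal H:\mathcal L_{n,u}(y)\le\inf_{\mathcal H}\mathcal L_{n,u}+\eta^2\}.$$
*Levelwise pessimism* maximizes $\int\inf_{y\in\mathcal S_u}\sum_a\pi(a)y_a\,w(du)$ over $\pi$. For finitely supported $w$, this is their Algorithm 1 and its extension in their Appendix B.

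Put $\mathcal Ty(z)=\mathbb P(Y\le y_A\mid Z=z)-u$, and let $f$ be the density of $(Y,A)$ given $Z$. Besides regularity of $f$, their guarantee at level $u$ uses three conditions.

- *Identifiability:* $\mathcal T$ has a unique zero $y^*$ in $\mathcal H$.
- *Curvature:* $\|\mathcal T'(y^*)(y-y^*)\|_2\le c_0\|\mathcal Ty\|_2$ near $y^*$.
- *Change of measure:* some $b$ satisfies $\frac12\sum_zb(z)f(y^*_a,a\mid z)=\pi^*(a)$ for all $a$, where $\pi^*$ is optimal.

## 3 A Multiscale Pessimistic Algorithm

We test differences of (2.1) between nearby levels, because a difference over a short interval has small variance.

Let $m$ be the power of two with $\tau^2\le1/m<2\tau^2$. A *candidate* $g$ assigns to each action $a$ a sequence $g_a(1/m)\le\dots\le g_a(1-1/m)$ of rewards observed under that action. Set $g_a(0)=-\infty$ and $g_a(1)=\infty$. For a dyadic interval $I=[u,u']$ with $|I|\ge1/m$, define
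$$\hat F_z(I;g)=\frac2n\sum_{i=1}^n\mathbf 1\{Z_i=z,\ g_{A_i}(u)<Y_i\le g_{A_i}(u')\}.$$
Let $[u]$ be a point of $\{1/m,\dots,1-1/m\}$ nearest to $u$.

> **Algorithm 1 (Multiscale pessimism).**
> 1. Let $\mathcal S$ be the set of candidates with $\big|\hat F_z(I;g)-|I|\big|\le\tau\sqrt{|I|}$ for both $z$ and all dyadic $I$ with $|I|\ge1/m$.
> 2. Return $\hat\pi\in\arg\max_\pi\min_{g\in\mathcal S}\sum_a\pi(a)\int g_a([u])\,w(du)$. If $\mathcal S$ is empty, return any policy.

The algorithm needs no knowledge of $\delta$, $\kappa$ or $L$. Each constraint involves only two levels, so dynamic programming on the dyadic tree finds an element of $\mathcal S$ in time $n^{O(K)}$. Our upper bounds also hold for the greedy policy of any such element.

## 4 Theoretical Results

### 4.1 Analysis of the Solution Set

Each element of $\mathcal S$ defines a monotone path in rank space. The truth corresponds to the diagonal.

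**Lemma 4.1 (Feasible paths).** Under Assumption 2.1, the following holds with probability at least $1-1/n$, for an absolute constant $C_1\ge1$. The set $\mathcal S$ is nonempty. For each $g\in\mathcal S$ there are continuous nondecreasing maps $\phi_0,\dots,\phi_K$ of $[0,1]$ onto itself such that, for all $u$ and $a$,
$$|g_a([u])-h_a(u)|\le L\big(|\phi_a(u)-u|+\tau\big),\tag{4.1}$$
$$\Big|\sum_a\int_u^{\phi_a(u)}p_a(s,0)\,ds\Big|\le C_1\tau.\tag{4.2}$$
Moreover, for every interval $I$, the intervals $J_a=\phi_a(I)$ satisfy
$$\Big|\sum_a\int_{J_a}\delta_a\Big|\le C_1\tau\Big(\tau^2+\sum_a|J_a|\Big)^{1/2}.\tag{4.3}$$

The proof is in §A.1. Regret is at most twice the largest error in a policy's value, so on this event
$$\mathrm{Regret}(\hat\pi)\le2L\max_{g\in\mathcal S}\int\big(\tau+\max_a|\phi_a(u)-u|\big)\,w(du).\tag{4.4}$$

### 4.2 Regret with Two Actions

For the rest of Section 4, let $K=1$.

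**Assumption 4.2 (Regular reversals).** There are $0=t_0<\dots<t_N=1$ such that $\delta$ has a strict constant sign almost everywhere on each piece $T_j=[t_{j-1},t_j]$, and these signs alternate. For each *reversal* $t_j$, $0<j<N$, and each nondegenerate interval $J\ni t_j$,
$$|\delta(s)|\le C_0\Lambda(J)/|J|\quad\text{whenever }|s-t_j|\le|J|.\tag{4.5}$$

Condition (4.5) allows jumps across zero and zeros of any finite order. No smoothness is imposed.

Let $d(u)=\min_{0\le j\le N}|u-t_j|$ and define
$$r(u;\epsilon)=\max\Big\{0\le\rho\le\min(u,1-u):\ \int_{u-\rho}^{u+\rho}|\delta|\le\epsilon\sqrt{d(u)+\rho}\Big\},$$
$$R(\epsilon)=\int r(u;\epsilon)\,w(du).$$
Define $r^{\rm lev}$ and $R^{\rm lev}$ in the same way, with the factor $\sqrt{d(u)+\rho}$ replaced by $1$.

The pieces are *visible at noise* $\epsilon$ if
$$\Lambda(T_j)+\Lambda(J)>\epsilon\sqrt{|T_j|+|J|}\quad\text{for every }j\text{ and every interval }J.$$
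Every fixed first stage satisfying Assumption 4.2 has this property for all small $\epsilon$.

**Theorem 4.3 (Regret of Algorithm 1).** Suppose that Assumptions 2.1 and 4.2 hold and that the pieces are visible at noise $2C_1\tau$. With probability at least $1-1/n$, simultaneously for all $w$,
$$\mathrm{Regret}(\hat\pi)\le CL\big(\tau+R(C\tau)\big).$$

The proof is in §A.2. The constant does not depend on $N$.

### 4.3 Lower Bounds

**Theorem 4.4 (Instance-wise lower bound).** Let $p\ge\kappa$ satisfy Assumption 4.2, and put $\epsilon_n=c/\sqrt{Nn\log n}$. For every $w$, some instance with first stage $p$ and $L=2$, together with a second instance, forces regret
$$c\Big(n^{-1/2}\int u(1-u)\,w(du)+R(\epsilon_n)\Big)-\frac2n.$$

The proof is in §A.3. For fixed $w$, bounded $N$ and visible pieces, Theorems 4.3 and 4.4 agree up to constants and a polylogarithmic factor in the sample size.

The second instance in Theorem 4.4 need not keep the overlap constant. The next bound keeps it up to a factor of two, and it holds even for a learner who knows $\delta$.

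**Proposition 4.5 (Known instrument effect).** Let $p\ge\kappa$, and let $I=[u_0-\rho,u_0+\rho]\subset[0,1]$ satisfy $\int_I\delta^2\le c/n$. Then there are two instances with instrument effect $\delta$ that force regret
$$\frac\kappa4\int(\rho-|u-u_0|)_+\,w(du).$$
One has first stage $p$, and both satisfy Assumption 2.1 with constants $(\kappa/2,1/\kappa)$.

The proof is in §A.4. In particular, if $|\delta|\le1/B$, then regret $c\min(B^2/n,1)$ is unavoidable for the median.

**Theorem 4.6 (Regret of levelwise pessimism).** Let $p\ge\kappa$ and $\eta\ge C/\sqrt n$, and suppose that $\kappa R^{\rm lev}(\eta)\ge8\eta$. On some instance with first stage $p$ and $L=1$, levelwise pessimism has regret at least $\kappa R^{\rm lev}(\eta)/4$ with probability at least $0.9$.

The proof is in §A.5. Thus the product construction cannot exploit the factor $\sqrt{d(u)+\rho}$, however many levels it uses.

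## 5 Examples

The results of this section are proved in §B. Statements about levelwise pessimism hold for each threshold $\eta\in[C/\sqrt n,c]$, with suitably chosen $h$.

### 5.1 The Regret Bound Can Be Squared

Let $K=1$ and let the objective be the median. Take $B\ge64$ and $\max(B^{-2},CB^2\tau^2)\le\ell\le1/8$, and set
$$p_a(u,0)=\tfrac12,\qquad\delta(u)=\frac1B\,\psi\Big(\frac{u-1/2}{\ell}\Big),\qquad\psi(x)=\min\{1,\ |x-2|-\tfrac12\}.$$
The instrument has strength $1/B$, and its effect is reversed on one interval of length $\ell$ near the median.

**Corollary 5.1.** The following statements hold with absolute constants.

(i) On every instance with this first stage and $L\le2$, Algorithm 1 has regret at most $CB\tau\sqrt\ell$ with probability at least $1-1/n$.

(ii) One such instance and a second instance force regret $cB\sqrt{\ell/n}$. The bound in (i) holds at both.

(iii) One such instance and a law required to satisfy (2.1) only at the median force regret $cB/\sqrt n$. Levelwise pessimism also incurs regret $cB/\sqrt n$ at this first stage.

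The pairs in (ii) and (iii) have bounded densities that are continuous on their supports. They satisfy identifiability, curvature on all of $\mathcal H$ with $c_0=O(1)$, and change of measure with $\|b\|_2\asymp B$.

By (iii), the rate $\|b\|_2/\sqrt n$ of Chen et al. (2025) is sharp in their single-level model. Now let $n^{1/4}\le B\le c\sqrt n/\log n$ and take $\ell=CB^2\tau^2$. By (i), using all levels reduces the regret to $\tilde O(B^2/n)$. By Proposition 4.5, no instrument with $|\delta|\le1/B$ permits a better rate under overlap.

### 5.2 A Smooth Sign Change

For odd $k$, let $\mathcal G_k$ consist of the two-action instances that satisfy Assumption 2.1 with $(\kappa,L)=(1/8,8)$ and
$$\delta(u)=\gamma(u)(u-t)^k\quad\text{for some }t\in[\tfrac14,\tfrac34]\text{ and some function }\tfrac18\le\gamma\le\tfrac14.$$
This class does not depend on $n$. We say that its *minimax rate* is $x_n$ if two members force regret $cx_n$, while Algorithm 1 has regret $\tilde O(x_n)$ with probability at least $1-1/n$ on every member. Constants here may depend on $k$ and $w$.

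**Corollary 5.2.** For the median, the minimax rate over $\mathcal G_k$ is $n^{-1/(2k+1)}$. If $w$ has a bounded density that is bounded away from zero near $1/2$, the minimax rate is $n^{-1/2}+n^{-2/(2k+1)}$. At every first stage in the class with $t=1/2$, levelwise pessimism incurs regret $cn^{-1/(2k+2)}$ in the first case. For $k\ge3$, it incurs regret $cn^{-1/(k+1)}$ in the second.

### 5.3 Many Actions and One Binary Instrument

Let $K\ge2$ and $B\ge2K(K+1)$. Choose intervals $I_1<\dots<I_\nu$ in $[0,1]$ of length $\ell$, separated by gaps of length at least $3\ell$. Let $\sigma=-1$ on these intervals and $\sigma=1$ elsewhere. Set
$$p_a(u,0)=\frac1{K+1},\qquad\delta_1=\dots=\delta_K=\frac\sigma B,\qquad\delta_0=-\frac{K\sigma}B.$$
Let $d(u)$ be the distance from $u$ to the nearest of $0$, $1$ and the endpoints of the $I_j$.

The instrument treats actions $1,\dots,K$ identically. Their change-of-measure equations have proportional left sides, so no $b$ exists at any level when one of them is the unique optimal action.

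**Theorem 5.3.** If $\ell\ge CB^2\tau^2$ and each $h_a$ is $L$-Lipschitz, then with probability at least $1-1/n$, for all $w$,
$$\mathrm{Regret}(\hat\pi)\le CL\Big(\tau+B\tau\sqrt\ell+\int d(u)\,w(du)\Big).$$
Conversely, an instance with this first stage and an observationally equivalent instance force regret $\frac14\int d(u)\,w(du)$.

For example, fix $B$ and let $\sigma$ have period $1/\nu$, with $\nu=\lfloor\sqrt n\rfloor$ and $\ell=1/(4\nu)$. The regret is then $\tilde O(n^{-1/2})$ for every objective. Yet the median equation alone is also solved by moving the ranks of actions 1 and 2 to $\frac12+x$ and $\frac12-x$, for any multiple $x$ of $1/\nu$ in $[-\frac12,\frac12]$. In the single-level model, the regret is therefore of constant order.

## 6 Discussion

With two actions and a binary instrument, the regret depends on the strength of the instrument and on the distance from the target level to the nearest reversal. The change-of-measure norm captures only the first. The gain requires (2.1) to hold at other levels, and Corollary 5.1(iii) shows that this requirement cannot be dropped.

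Our characterization does not cover reversals below the visibility threshold, continuous contexts or negative controls. The designs that give the largest gains in Sections 5.1 and 5.3 vary with $n$, whereas the class in Section 5.2 is fixed.

## A Proofs of the Results of Section 4

### A.1 Proof of Lemma 4.1

**Concentration.** For an interval $J$, put
$$\mu_{a,z}(J)=\int_Jp_a(s,z)\,ds,\qquad\hat\mu_{a,z}(J)=\tfrac2n\#\{i:U_i\in J,\ A_i=a,\ Z_i=z\}.$$
Apply Bernstein's inequality and a union bound to the intervals with endpoints in $\mathbb Z/n$. Every interval lies between two of these whose masses differ by at most $2/n$. So with probability at least $1-1/n$, for all $a,z,J$,
$$|\hat\mu_{a,z}(J)-\mu_{a,z}(J)|\le C\Big(\sqrt{\mu_{a,z}(J)\log n/n}+\log n/n\Big).$$
Since $\log n/n=o(\tau^2)$, two facts follow for large $n$. First, $\hat\mu_{a,0}([0,1/m])>0$ for every $a$. Second, for any intervals $J_0,\dots,J_K$, the sums $F_z=\sum_a\mu_{a,z}(J_a)$ and $\hat F_z=\sum_a\hat\mu_{a,z}(J_a)$ satisfy
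$$|\hat F_z-F_z|\le\tfrac14\big(\tau\sqrt{F_z}+\tau^2\big).\tag{A.1}$$

**Nonemptiness.** At each interior grid point $u$, let $g_a(u)$ be the largest observed reward of action $a$ that does not exceed $h_a(u)$. It exists by the first fact. This candidate has the same counts as $h$. So (A.1), with $F_z=|I|\ge\tau^2$, puts it in $\mathcal S$.

**The path.** Given $g\in\mathcal S$, set $\phi_a=h_a^{-1}\circ g_a$ at interior grid points. Set $\phi_a(0)=0$ and $\phi_a(1)=1$, and interpolate linearly. The quantity $F_z(I)=\sum_a\mu_{a,z}(\phi_a(I))$ is nonnegative and additive in $I$.

For dyadic $I$ with $|I|\ge1/m$, feasibility gives $\hat F_z\le2|I|$. Then (A.1) gives
$$F_z(I)\le3|I|,\qquad\big|F_z(I)-|I|\big|\le2\tau\sqrt{|I|}.$$
Hence $\phi_a$ moves by at most $3/(\kappa m)\le\tau$ on a grid cell, which proves (4.1).

Any interval $I$ is a union of at most two dyadic intervals of each length in $[1/m,|I|]$ and at most two parts of grid cells. Summing a geometric series gives
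$$\big|F_z(I)-|I|\big|\le14\tau\sqrt{|I|}+12\tau^2.\tag{A.2}$$
Taking $I=[0,u]$ and $z=0$ proves (4.2). Inequality (A.2) also gives
$$|I|\le2F_0(I)+220\tau^2\le2\sum_a|J_a|+220\tau^2.$$
The left side of (4.3) is $|F_1(I)-F_0(I)|$, so (4.3) follows from (A.2). ∎

### A.2 Proof of Theorem 4.3

Fix a path from Lemma 4.1 and call its argument *time*. Inequality (4.3) reads
$$\Big|\int_{J_1}\delta-\int_{J_0}\delta\Big|\le C_1\tau\sqrt{\tau^2+|J_0|+|J_1|}.\tag{A.3}$$

**Step 1: the coordinates visit each piece together.** Visibility with $|J|=0$, together with $|\delta|\le1$, gives $|T_j|>\tau^2$. Cut time into $N$ consecutive intervals that $\phi_0$ maps onto $T_1,\dots,T_N$.

Suppose that during the $j$th interval $\phi_1$ never lies in the interior of a piece with the sign of $T_j$. The left side of (A.3) is then $\Lambda(T_j)+\Lambda(J_1)$, which contradicts visibility. So at some time $u_j$ in that interval, $\phi_1$ lies in the interior of a piece $T_{k(j)}$ with $k(j)\equiv j\pmod 2$.

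The sequence $k(j)$ is nondecreasing and alternates in parity, so it is strictly increasing. Its $N$ terms lie in $\{1,\dots,N\}$, and hence $k(j)=j$. In particular, the two coordinates are always in equal or adjacent pieces.

**Step 2: each reversal anchors the path.** Fix $0<j<N$. Choose times in $[u_j,u_{j+1}]$ at which $\phi_0$ and $\phi_1$, respectively, equal $t_j$. Let $x_j$ be the earlier one.

Between these times, one coordinate sweeps an interval of $T_j$ ending at $t_j$. The other sweeps an interval of $T_{j+1}$ starting at $t_j$. Let $H_j$ be the union of the two intervals. Their signs are opposite, so (A.3) gives
$$\Lambda(H_j)\le C_1\tau\sqrt{\tau^2+|H_j|}.\tag{A.4}$$
Both coordinates lie in $H_j$ at time $x_j$. For $j\in\{0,N\}$, take $x_j=t_j$ and $H_j=\{t_j\}$.

**Step 3: the error at level $u$.** Let $\xi=\max_a|\phi_a(u)-u|$ and $\rho=\min_a|\phi_a(u)-u|$, and suppose that $\xi>2C_1\tau/\kappa$. By (4.2), the coordinates lie on opposite sides of $u$, and $\rho\ge\kappa\xi-C_1\tau\ge\kappa\xi/2$. The interval $W$ between them therefore contains $[u-\rho,u+\rho]$, and $\tau\le|W|\le4\rho/\kappa$.

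Let $t_j$ be nearest to $u$, and put $\lambda=d(u)+|W|$. We claim that
$$\Lambda(W)\le C\tau\sqrt\lambda.\tag{A.5}$$

*Case (i): $|H_j|\ge\lambda$.* Here $t_j$ is a reversal, and every point of $W$ is within $|H_j|$ of it. By (4.5) and (A.4), $|\delta|\le C\tau/\sqrt{|H_j|}\le C\tau/\sqrt\lambda$ on $W$. This gives (A.5).

*Case (ii): $|H_j|<\lambda$.* The smallest interval containing $H_j$ and $W$ has length at most $2\lambda$. By Step 1, it is covered by at most four pieces. Both coordinates stay in it between times $x_j$ and $u$. Split this time interval into at most seven parts, on each of which each coordinate stays in one piece. On each part,
$$|\Lambda(J_1)-\Lambda(J_0)|\le\Big|\int_{J_1}\delta-\int_{J_0}\delta\Big|\le C\tau\sqrt\lambda.$$
The quantity $|\Lambda([0,\phi_1])-\Lambda([0,\phi_0])|$ is at most $\Lambda(H_j)\le C\tau\sqrt\lambda$ at time $x_j$, and it equals $\Lambda(W)$ at time $u$. Summing its changes gives (A.5).

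Since $\lambda\le C(d(u)+\rho)$, inequality (A.5) implies $\rho\le r(u;C\tau)$. Thus $\xi\le C(\tau+r(u;C\tau))$ at every level, and (4.4) completes the proof. ∎

### A.3 Proof of Theorem 4.4

**Lemma A.1 (Two points).** Suppose that the observed laws satisfy $\chi^2(Q,P)\le1/(8n)$. Suppose also that action 1 trails the best action by $\Delta/2$ under $P$, and leads every other action by at least $\Delta/2$ under $Q$. Then $P$ and $Q$ force regret $\Delta/4$.

*Proof.* By Pinsker's inequality, the laws of the samples are within $1/4$ in total variation. Hence $P(\hat\pi(1)\ge\frac12)+Q(\hat\pi(1)<\frac12)\ge3/4$. Each event gives regret at least $\Delta/4$ under its law. ∎

**A family of alternatives.** Let $P$ have first stage $p$ and $h_a(u)=u+a\beta$. Put $S=Y-A\beta$, so that $(S,A)$ has density $p_a(s,z)$ given $Z=z$. Let $M\ge0$ be Lipschitz with $M(0)=M(1)=0$, and define
$$V_0(s)=\int_0^s\big(|\delta|+(M')_+\big),\qquad V_1(s)=\int_0^s\big(|\delta|+(M')_-\big).$$
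Both functions are strictly increasing, and $V_0-V_1=M$. So $\{V_0(s_0)=V_1(s_1)\}$ is a strictly increasing curve from $(0,0)$ to $(1,1)$, on which $s_0\le s_1$. Write it as $(\phi_0(u),\phi_1(u))$, using the parameter
$$u=\int_0^{s_0}p_0(s,0)\,ds+\int_0^{s_1}p_1(s,0)\,ds.$$
Then $u\in W(u):=[\phi_0(u),\phi_1(u)]$. The identity
$$M(u)=[V_0(u)-V_0(\phi_0(u))]+[V_1(\phi_1(u))-V_1(u)]$$
gives
$$\Lambda(W(u))\le M(u)\le\Lambda(W(u))+\int_{W(u)}|M'|.\tag{A.6}$$

Let $\sigma$ be the piecewise constant sign of $\delta$, and put $\tilde\delta_a(s)=\sigma(\phi_a^{-1}(s))V_a'(s)$. The signs $\sigma(\phi_a^{-1}(s))$ and $\sigma(s)$ can differ only if $s\in W(t_j)$ for some reversal. So, almost everywhere,
$$|\tilde\delta_a-\delta|\le e:=|M'|+2|\delta|\,\mathbf 1_{\bigcup_jW(t_j)}.$$
Suppose that $e\le\kappa$, and define $Q$ by the nonnegative densities
$$q_a(s,0)=p_a(s,0),\qquad q_0(s,1)=p_0(s,0)-\tilde\delta_0(s),\qquad q_1(s,1)=p_1(s,0)+\tilde\delta_1(s).\tag{A.7}$$
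The integral $\int_0^{\phi_a(u)}\tilde\delta_a=\int_0^u\sigma\,d(V_a\circ\phi_a)$ does not depend on $a$. Therefore $Q(S\le\phi_A(u)\mid Z)=u$ for all $u$. It follows that $Q$ is the law of an instance with structural functions $\phi_a+a\beta$. Moreover, $\chi^2(Q,P)\le\kappa^{-1}\int e^2$.

Put $\Delta=\int|W(u)|\,w(du)$ and $\beta=-\Delta/2$. By Lemma A.1,
$$P\text{ and }Q\text{ force regret }\Delta/4\quad\text{if}\quad e\le\kappa\ \text{ and }\ \int e^2\le\frac\kappa{8n}.\tag{A.8}$$

**Choice of $M$.** Let $\epsilon=4\epsilon_n$. For each reversal, let $\rho_j$ be the largest $\rho\in[0,1]$ such that $\sqrt\rho\,|\delta(s)|\le C_0\epsilon$ whenever $|s-t_j|<\rho$. Put $\rho_0=\rho_N=0$ and
$$D(u)=\min_j\big(|u-t_j|+\rho_j\big),\qquad M=\epsilon\big(\sqrt D-n^{-1/2}\big)_+.$$
The function $D$ is 1-Lipschitz, vanishes at $0$ and $1$, and satisfies $D\ge d$. Also $|M'|\le\epsilon/(2\sqrt{\max(D,1/n)})$. Hence $|M'|\le\epsilon\sqrt n$ and $\int M'^2\le CN\epsilon^2\log n$.

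By (A.6), $\Lambda(W(t_j))\le\epsilon\sqrt{\rho_j}$. If $|W(t_j)|>\rho_j$, then (4.5) with $J=W(t_j)$ contradicts the maximality of $\rho_j$. So $|W(t_j)|\le\rho_j$, and $\int_{W(t_j)}\delta^2\le C_0^2\epsilon^2$.

If $W(t_j)$ is not a point, then $M(t_j)>0$ and so $\rho_j>1/n$. In that case $|\delta|\le C_0\epsilon\sqrt n$ almost everywhere on $W(t_j)$. Both conditions in (A.8) therefore hold when the constant in $\epsilon_n$ is small.

**Separation at all levels.** Fix $u$ with $\rho:=r(u;\epsilon/4)\ge16/n$. We first show that $D(u)\ge\rho$. Suppose that $|u-t_j|<\rho$. Then $t_j$ is a reversal and $d(u)<\rho$, so $J=[u-\rho,u+\rho]$ has $\Lambda(J)\le\epsilon\sqrt{|J|}$. By (4.5), $\rho_j\ge|J|$. This proves $D(u)\ge\rho$, and hence $M(u)\ge\frac34\epsilon\sqrt{D(u)}$.

If $|W(u)|\le\rho/2$, then $D\ge D(u)/2$ on $W(u)$. Inequality (A.6) would give
$$M(u)\le\frac\epsilon4\sqrt{2D(u)}+\frac{D(u)}2\cdot\frac{\epsilon}{\sqrt{2D(u)}}=\epsilon\sqrt{D(u)/2},$$
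which is a contradiction. Thus $|W(u)|\ge r(u;\epsilon_n)/2-8/n$ for all $u$. By (A.8), the pair forces regret $R(\epsilon_n)/8-2/n$.

**The root-$n$ term.** Now let $P$ have $h_0(u)=u$ and $h_1(u)=2u+\beta$. Let $Q$ have structural functions $h_a\circ\phi$ and first stage $p_a(\phi(u),z)$, where
$$\phi(u)=u+\frac{u(1-u)}{6\sqrt n}.$$
In the observed law, this only replaces $U$ by $\phi(U)$, whose density is within $1/(3\sqrt n)$ of one. So $\chi^2(Q,P)\le1/(9n)$. The advantage of action 1 increases by $\Delta=(6\sqrt n)^{-1}\int u(1-u)\,dw$, and Lemma A.1 applies for a suitable $\beta$.

Taking the better of the two pairs proves the theorem. ∎

### A.4 Proof of Proposition 4.5

Let $P$ have first stage $p$ and $h_a(u)=u+a\beta$. Put $\lambda(u)=\frac\kappa2(\rho-|u-u_0|)_+$. Give $Q$ the first stage $p^Q_1=p_1+\lambda'$ and $p_0^Q=p_0-\lambda'$, which leaves $\delta$ unchanged. Give it the structural functions $\phi_a+a\beta$, where
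$$\int_0^{\phi_a(u)}p_a(s,0)\,ds=\int_0^up^Q_a(s,0)\,ds.$$
Then $\phi_a$ is the identity outside $I$, its slope lies in $[\kappa/2,1/\kappa]$, and $\phi_1-\phi_0\ge2\lambda$.

The two observed laws agree given $Z=0$. Given $Z=1$, their densities differ by $\delta_a(\phi_a^{-1}(s))(\phi_a^{-1})'(s)-\delta_a(s)$, which vanishes outside $I$. A change of variables gives $\chi^2(Q,P)\le C\int_I\delta^2$. Apply Lemma A.1 with $\Delta=\int(\phi_1-\phi_0)\,dw$ and $\beta=-\Delta/2$. ∎

### A.5 Proof of Theorem 4.6

Let $h_a(u)=\int_0^up_a(s,0)\,ds+a\beta$. Choose $\beta$ so that action 1 leads by $\Delta=\kappa R^{\rm lev}(\eta)$. For $y\in\mathcal H$, at level $u$,
$$\mathcal Ty(0)=y_0+y_1-h_0(u)-h_1(u).$$
Let $\mathcal L_u(y)=\frac14\sum_z\mathcal Ty(z)^2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.9$,
$$\sup_{u,y}\big|\mathcal L_{n,u}(y)^{1/2}-\mathcal L_u(y)^{1/2}\big|\le\eta/2.$$
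On this event, $\{\mathcal L_u\le\eta^2/4\}\subset\mathcal S_u\subset\{\mathcal L_u\le4\eta^2\}$ within $\mathcal H$.

Identify a policy with $\theta=\pi(1)$, and let $\Psi(\theta)$ be its pessimistic value. The second inclusion gives $\Psi(\frac12)\ge v(\frac12)-2\eta$.

For $\rho=r^{\rm lev}(u;\eta)$, consider $y=(h_0(u)+\kappa\rho,\ h_1(u)-\kappa\rho)$. Its coordinates are $h_a(s_a)$ with $s_a\in[u-\rho,u+\rho]$. It has $\mathcal Ty(0)=0$ and $|\mathcal Ty(1)|=|\int_{s_1}^{s_0}\delta|\le\eta$, so $y\in\mathcal S_u$. Therefore
$$\Psi(\theta)\le v(\theta)-(2\theta-1)\Delta=v(\tfrac12)-(\theta-\tfrac12)\Delta.$$
Every maximizer has $\theta\le\frac12+2\eta/\Delta\le\frac34$, and so its regret is at least $\Delta/4$. ∎

## B Proofs of the Results of Section 5

### B.1 Proof of Corollary 5.1

**Part (i).** We have $|\psi(x)|=\min\{1,\mathrm{dist}(x,\{\frac32,\frac52\})\}$. Hence every interval satisfies
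$$\Lambda(J)\ge cB^{-1}|J|\min(1,|J|/\ell).$$
This gives (4.5) with an absolute constant. The three pieces have length at least $\ell\ge CB^2\tau^2$, so it also gives visibility.

Next, $d(\frac12)=3\ell/2$ and $\Lambda([\frac12-\rho,\frac12+\rho])\ge\rho/B$. Thus $r(\frac12;C\tau)\le CB\tau\sqrt\ell$. Since $B\sqrt\ell\ge1$, Theorem 4.3 gives (i). The argument is unchanged if $\delta$ is multiplied by a function with values in $[1,2]$.

**Part (ii).** Let $\gamma=c/\sqrt n$. Use the alternative of §A.3 with
$$M(u)=\gamma\sqrt\ell\,\cos^2\!\big(\pi(u-\tfrac12)/\ell\big)\,\mathbf 1\{|u-\tfrac12|\le\ell/2\}.$$
This function vanishes at the reversals, so $e=|M'|\le1/(8B)$ and $\int e^2\le\pi^2\gamma^2$. By (A.6), $|W(\frac12)|\ge\frac89B\gamma\sqrt\ell$. The lower bound follows from (A.8).

Outside the support of $M$, the path is the diagonal. Inside it, $\delta=1/B$, $\phi_0+\phi_1=2u$ and $V_0'(\phi_0)\phi_0'=V_1'(\phi_1)\phi_1'$. Hence $\phi_a'\in[\frac12,2]$, and $Q$ satisfies Assumption 2.1 with absolute constants. Its instrument effect on this interval is the harmonic mean of $V_0'(\phi_0)$ and $V_1'(\phi_1)$, which lies in $[1/B,9/(8B)]$. So the proof of (i) applies to $Q$.

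**Part (iii).** Take $P$ with $h_a(u)=u+a\beta$. Define $Q$ by (A.7) with $\tilde\delta_0=\delta$ and $\tilde\delta_1(s)=\delta(s)-\gamma\pi\cos(\pi s)$. This is a probability law with $\chi^2(Q,P)\le C\gamma^2$.

All four laws in (ii) and (iii) have the form (A.7), with continuous $\tilde\delta_a$ and $|\tilde\delta_a-\delta|\le1/(8B)$. For any of them, write the thresholds for $S$ as $s_0=\frac12+x-y$ and $s_1=\frac12+x+y$. The moment at $z=0$ equals $x$. The difference between the two moments is
$$E(x,y)=\int_0^{s_1}\tilde\delta_1-\int_0^{s_0}\tilde\delta_0.$$
One of $\delta(\frac12\pm y)$ equals $1/B$, and the other lies in $[-1/(2B),1/B]$. Therefore
$$|\partial_xE|\le\frac3B,\qquad\frac1{4B}\le\partial_yE(0,y)\le\frac3B.\tag{B.1}$$

Under the present $Q$, $E(0,0)=-\gamma$. So the median equation has a solution $(0,y^*)$ with $B\gamma/3\le y^*\le4B\gamma<\frac12$. Lemma A.1 applies with $\Delta=2y^*$ and $\beta=-y^*$. The claim about levelwise pessimism follows from Theorem 4.6, with $\kappa=\frac14$ and $r^{\rm lev}(\frac12;\eta)\ge\frac12\min(B\eta,1)$.

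**The three conditions.** For each of the four laws, let $(0,y^*)$ solve the median equation. By (B.1), the norm of the moment vector is comparable to $|x|+|y-y^*|/B$ on all of $\mathcal H$. So is the norm of its linearization at $(0,y^*)$. This proves identifiability and curvature with $c_0=O(1)$.

The change-of-measure system is nonsingular by (B.1). Subtracting its two equations gives $b(1)\,\partial_yE(0,y^*)=\pm2$. Hence $|b(1)|\asymp B$, and either equation gives $|b(0)|\le CB$. ∎

### B.2 Proof of Corollary 5.2

**Upper bounds.** Every interval $J\ni t$ has $\Lambda(J)\ge c|J|^{k+1}$. So (4.5) holds uniformly over $\mathcal G_k$, as does visibility for large $n$. With $x=|u-t|$, we have $d(u)\le x$ and $\Lambda([u-\rho,u+\rho])\ge c\rho(x+\rho)^k$. Therefore
$$r(u;\epsilon)\le C\min\big\{\epsilon^{2/(2k+1)},\ \epsilon x^{1/2-k}\big\}.$$
The integral of this bound against a bounded density is $O(\epsilon)$ for $k=1$ and $O(\epsilon^{4/(2k+1)})$ for $k\ge3$. Apply Theorem 4.3.

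**Lower bounds.** Take $p_a(u,0)=\frac12$ and $\delta(u)=(u-\frac12)^k/6$. Apply Proposition 4.5 with $\kappa=\frac14$, $u_0=\frac12$ and $\rho=cn^{-1/(2k+1)}$. Both instances belong to $\mathcal G_k$. They force regret $c\rho$ for the median and $c\rho^2$ for the spectral objective. For large $n$, the root-$n$ pair of §A.3 also belongs to $\mathcal G_k$, and it forces regret $cn^{-1/2}$.

**Levelwise pessimism.** Let $t=\frac12$ and $\rho=\frac12\eta^{1/(k+1)}$. Then $r^{\rm lev}(u;\eta)\ge\rho$ whenever $|u-\frac12|\le\rho$. So $R^{\rm lev}(\eta)\ge\rho$ for the median, and $R^{\rm lev}(\eta)\ge c\rho^2$ for the spectral objective. In the stated cases these exceed $8\eta/\kappa$ for small $\eta$, and Theorem 4.6 applies. ∎

### B.3 Proof of Theorem 5.3

**A geometric inequality.** Every interval $J$ satisfies
$$\ell+\int_J\sigma\ge\frac25\min_k|J\,\triangle\,I_k|.\tag{B.2}$$
If $J$ meets at most one of the $I_k$, the left side equals $|J\triangle I_k|$ for some $k$. Suppose instead that $J$ meets $q\ge2$ of them, and let $x=|J\setminus\bigcup_kI_k|\ge3(q-1)\ell$. The left side is at least $x-(q-1)\ell\ge2x/3$. For any $I_k$ that $J$ meets, $|J\triangle I_k|\le x+q\ell\le5x/3$. This proves (B.2).

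**Upper bound.** Assumption 2.1 holds with $\kappa=1/(2K+2)$. Fix a path from Lemma 4.1, and take a time interval that $\phi_0$ maps onto $I_j$. For $a\ge1$, let $k(a,j)$ minimize $|J_a\triangle I_k|$ over $k$, and let $\xi_j$ be the sum of these minima. By (B.2) and (4.3),
$$\frac{2\xi_j}{5B}\le\frac1B\sum_{a\ge1}\Big(\ell+\int_{J_a}\sigma\Big)=\sum_{a\ge0}\int_{J_a}\delta_a\le C\tau\sqrt{\ell+\xi_j}.$$
If the constant in the condition on $\ell$ is large enough, this gives $\xi_j\le\xi:=CB\tau\sqrt\ell<\ell/2$.

Thus $J_a$ covers more than half of $I_{k(a,j)}$. As $j$ increases, the intervals $J_a$ are ordered and have disjoint interiors. So $k(a,\cdot)$ is strictly increasing, which forces $k(a,j)=j$.

It follows that for every endpoint $t$ of an $I_j$, there is a time $x$ with $\max_a|\phi_a(x)-t|\le\xi$. The same is trivially true for $t\in\{0,1\}$. By (4.2), the average of the coordinates is always within $C_1\tau$ of the time. Hence $|x-t|\le\xi+C_1\tau$. By monotonicity,
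$$|\phi_a(u)-\phi_a(x)|\le(K+1)\big(|u-x|+2C_1\tau\big).$$
Choosing $t$ nearest to $u$ gives $|\phi_a(u)-u|\le C(d(u)+\xi+\tau)$. Now apply (4.4).

**Lower bound.** Let $\Delta=\int d(u)\,w(du)$. Take $h_1(u)=u-\Delta/2$, $h_2(u)=u$, and $h_a(u)=u-3$ for every other action. Replace $h_1$ by $h_1+d/2$ and $h_2$ by $h_2-d/2$. Both remain strictly increasing.

For each $z$, the functions $p_1(\cdot,z)$ and $p_2(\cdot,z)$ are equal and constant on $(u-d(u),u+d(u))$. So the two changes cancel in (2.1) at every level, and the new functions define an instance with the same observed law. The advantage of action 1 over action 2 moves from $-\Delta/2$ to $\Delta/2$. Lemma A.1 completes the proof. ∎
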